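\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks, linkcolor=black, citecolor=black, urlcolor=black}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\sxc}{\operatorname{sxc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\newcounter{claimcounter}
\newcommand{\claim}[2]{%
    \par\medskip\noindent
    \refstepcounter{claimcounter}\label{#1}%
    \textit{Claim \theclaimcounter: #2}
    \par\medskip
}

\title{Semidefinite extension complexities of\\ Cartesian products with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

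\begin{document}
\maketitle

\begin{abstract}
    Extension complexity is not additive under Cartesian products, which raises the question of what determines the
    complexity of a product.
    We answer this question for $\eps$-approximate semidefinite formulations of products of many convex bodies of bounded
    dimension.
    The answer is an exactly additive invariant, the least growth of the log-determinant barrier over formulations of
    arbitrary size.
    It gives the asymptotic size per factor up to a factor $\log(3+1/\eps)$ and a constant factor in $\eps$.
    For exact formulations we prove an upper bound: if a polytope has a semidefinite formulation with barrier parameter
    $\nu$, however large its size, then its $k$-th power has one of size at most $2\nu k+o(k)$.
\end{abstract}

\section{Introduction}
The \emph{linear extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities needed to describe
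$P$ when auxiliary variables and equations are free.
Grande, Padrol, and Sanyal~\cite{GPS} conjectured that $\xc(P\times Q)=\xc(P)+\xc(Q)$, and Tiwary, Weltge, and
Zenklusen~\cite{TWZ} proved this when one factor is a pyramid.
The conjecture was recently refuted by Shitov (see the account in~\cite{Liu}) and, independently, by Liu~\cite{Liu}, who
showed that a constant fraction of the inequalities can be saved.
For semidefinite formulations, additivity fails already for the square.
These results leave open what a product does cost, and which property of the factors governs that cost.
In this paper, we study this question for semidefinite formulations of products with many factors.

Let $\Sym^r$ be the space of real symmetric matrices of order $r$.
For an affine subspace $L\subseteq\Sym^r$, let $L_+$ be the set of its positive semidefinite elements.
A \emph{formulation of size $r$} is a pair $(L,\pi)$, where $\pi\colon L\to\R^d$ is affine and $L_+$ is compact and
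contains a positive definite matrix.
For $\eps\ge0$, it is an \emph{$\eps$-formulation} of a convex body $K\subseteq\R^d$ if
\[
    K\subseteq\pi(L_+)\subseteq K+\eps(K-K).
\]
Thus, the error in every linear objective is at most $\eps$ times its range on $K$, which is the relative error also used
in~\cite{CWZ}.
Let $\sxc_\eps(K)$ be the least size of an $\eps$-formulation of $K$.
Then $\sxc_0$ is the usual semidefinite extension complexity (see Section~\ref{secPrel}).
We are interested in the size per factor
\[
    \alpha_\eps(K):=\lim_{k\to\infty}\sxc_\eps(K^k)/k,
\]
which exists by subadditivity and is finite if $\eps>0$ or $K$ is a polytope.

The \emph{barrier} of a formulation is the function
\[
    F(x):=\inf\{-\log\det Y : Y\in L_+,\ \pi(Y)=x\}\in\R\cup\{\infty\},
\]
and we call $\sup_{x\in K}F(x)-\min_{x\in\R^d}F(x)$ its \emph{height} over $K$.
For $\eps>0$, let $h_\eps(K)$ be the infimum of the heights of all $\eps$-formulations of $K$.
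The size of the formulations is not restricted in this definition.
Our main result is that $h_\eps$ is additive and controls the size of formulations of products from both sides.

\begin{thm}
    \label{thmMain}
    Let $\eps>0$.
    \begin{itemize}
        \item[(a)] For all convex bodies $K,K'$ we have $h_\eps(K\times K')=h_\eps(K)+h_\eps(K')$.
        \item[(b)] For every convex body $K$ we have
        \[
            \frac{h_{2\eps}(K)}{\log(3+1/\eps)}\le\alpha_\eps(K)\le h_\eps(K).
        \]
        \item[(c)] For all convex bodies $K_1,\dotsc,K_k$ of dimension at most $d$ we have
        \[
            \sum_{i=1}^k\frac{h_{2\eps}(K_i)}{\log(3+1/\eps)}
            \le\sxc_\eps(K_1\times\dotsb\times K_k)
            \le\sum_{i=1}^k h_{\eps/2}(K_i)+o(k),
        \]
        where the function $o(k)$ depends only on $d$ and $\eps$.
    \end{itemize}
\end{thm}

This links the size of products to interior-point methods.
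The \emph{barrier parameter} of $(L,\pi)$ is the least $\nu$ such that
\begin{equation}
    \label{eqParameter}
    \bigl(\tr(Y^{-1}Z)\bigr)^2\le\nu\,\tr(Y^{-1}ZY^{-1}Z)
\end{equation}
for all positive definite $Y\in L$ and all $Z\in L-L$.
It is at most the size, and it can be much smaller: Euclidean balls have formulations with $\nu=1$ in every dimension.
The standard bound on the number of iterations of a path-following method scales with $\sqrt\nu$, see~\cite{NN}.
Let $\nu_\eps(K)$ be the infimum of the barrier parameters of all $\eps$-formulations of $K$.

\begin{thm}
    \label{thmParameter}
    For every polytope $P$ we have $\alpha_0(P)\le2\nu_0(P)$.
    Moreover, for every convex body $K$ and every $\eps>0$ we have
    \[
        \alpha_{2\eps}(K)\le2\nu_\eps(K)
        \qquad\text{and}\qquad
        \nu_{2\eps}(K)\le8+8\bigl(\alpha_\eps(K)\log(3+1/\eps)\bigr)^2.
    \]
\end{thm}

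All our upper bounds on sizes come from the next theorem, which merges many semidefinite constraints into one.
For a positive semidefinite matrix $B$ with eigenvalues $\lambda_1,\dotsc,\lambda_r$, let
\[
    \beta(B):=\sum_{j=1}^r\bigl(1-\sqrt{\lambda_j}\bigr)^2
\]
be its squared Bures distance from the identity.
In a block-diagonal matrix, $B$ occupies $r$ rows.
The theorem says that, asymptotically, $\beta(B)$ rows suffice.

\begin{thm}
    \label{thmMerge}
    Let $\calB$ be a finite set of positive semidefinite matrices, let $\eta>0$, and let $k$ be sufficiently large in
    terms of $\calB$ and $\eta$.
    For $i\in[k]$, let $\calB_i\subseteq\calB\cap\Sym^{r_i}$ be non-empty.
    Then there are an integer
    \[
        N\le\sum_{i=1}^k\max_{B\in\calB_i}\beta(B)+\eta k
    \]
    and matrices $V_i\in\R^{N\times r_i}$ with the following property.
    For every choice of $B_1\in\calB_1,\dotsc,B_k\in\calB_k$, some positive semidefinite $W\in\Sym^N$ satisfies
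    $V_i^\top WV_i=B_i$ for all $i$.
\end{thm}

We give two applications to exact formulations.
The first is an asymptotic semidefinite counterpart of the theorem in~\cite{TWZ}, and its proof shows that the
coefficient of the sum in Theorem~\ref{thmMerge} cannot be lowered.
The second exhibits exponential savings for direct sums of matroids, which motivated the conjecture in~\cite{GPS}.

\begin{cor}
    \label{corExamples}
    \begin{itemize}
        \item[(a)] If $P$ is a pyramid whose base $P'$ has positive dimension, then $\alpha_0(P)=\sxc_0(P')$.
        \item[(b)] If $P_1,\dotsc,P_k$ are base polytopes of sparse paving matroids on $d$ elements and $k$ is
        sufficiently large in terms of $d$, then $\sxc_0(P_1\times\dotsb\times P_k)\le10d^6k$.
    \end{itemize}
\end{cor}

For comparison, a known counting bound~\cite{AKW} shows that a single factor in~(b) can require size $2^{d/4-o(d)}$.

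Theorem~\ref{thmMain} is in the spirit of the identification of amortized communication with information cost by
Braverman and Rao~\cite{BR}, and Corollary~\ref{corExamples}(b) is in the spirit of Uhlig's mass production of Boolean
functions~\cite{Uhlig}.
The closest relative of Theorem~\ref{thmMerge} is the problem of fitting an ellipsoid to $k$ Gaussian
points~\cite{SPW,BM}, which is the case where all $B_i$ equal the $1\times1$ matrix $(1)$.
There, the threshold $N\sim2\sqrt k$ was recently determined, see~\cite{MW,CPTX,KS}.
We need less precision, but our targets are unequal and possibly singular matrices, and exponentially many tuples of them
must be attained with the same $V_i$.

Our results have three limitations.
They are asymptotic, and we do not estimate how large $k$ has to be.
The two-sided bounds need $\eps>0$, and we do not know whether $\nu_0(P)$ is polynomially bounded in $\alpha_0(P)$.
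Finally, the merged constraint is not polyhedral, so we obtain no upper bound on $\xc(P^k)$.

Section~\ref{secPrel} collects the tools.
Theorems~\ref{thmMain} and~\ref{thmParameter} are derived from Theorem~\ref{thmMerge} in Sections~\ref{secMain}
and~\ref{secParameter}.
Theorem~\ref{thmMerge} is proved in Section~\ref{secMerge}, and the corollary in Section~\ref{secExamples}.

\section{Preliminaries}
\label{secPrel}
A convex body is a compact convex subset of $\R^d$, $d\ge1$, with non-empty interior.
Polytopes are assumed to have positive dimension and are regarded as bodies in their affine hulls.
All quantities defined above are invariant under affine isomorphisms.
Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
We refer to~\cite{GPT,FGPRT} for background on semidefinite formulations.

The two conditions on $L_+$ in the definition of a formulation do not affect $\sxc_\eps$.
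To see this, drop them and take a pair $(L,\pi)$ of least size with $K\subseteq\pi(L_+)\subseteq K+\eps(K-K)$.
If $L_+$ contained no positive definite matrix, its elements would have a common kernel vector, and the size could be
reduced.
Now suppose that $L_+$ has a recession direction $Z\ne0$.
Then $Z\succeq0$, and $\pi$ is constant along $Z$.
Let the columns of $U$ form a basis of $\ker Z$.
If $Y\in L$ and $U^\top YU\succ0$, then $Y+tZ\succ0$ for large $t$.
Such matrices $Y$ are dense in $\{Y\in L:U^\top YU\succeq0\}\supseteq L_+$, so $\pi$ maps this set into $K+\eps(K-K)$.
As this image is bounded, $\pi(Y)$ depends only on $U^\top YU$, and the size can again be reduced.

Let $(L,\pi)$ be an $\eps$-formulation of $K$.
Its barrier $F$ is convex and is finite exactly on the interior of $\pi(L_+)$, where it is therefore continuous.
For $\eps>0$, some polytope in $K+\eps(K-K)$ contains $K$ in its interior, so $h_\eps(K)$ is finite.
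The determinant has a unique maximizer $Y_0$ on $L_+$, the analytic center.
We call the formulation \emph{centered} if $Y_0=I$.
This can be arranged by the congruence $Y\mapsto Y_0^{-1/2}YY_0^{-1/2}$, which changes neither the height nor the barrier
parameter.
In a centered formulation we have $\min F=0$, and the optimality of $I$ gives $\tr(Y-I)=0$ on $L$.
Since $\lambda-1-\log\lambda\ge(1-\sqrt\lambda)^2$, it follows that
\begin{equation}
    \label{eqBetaHeight}
    \beta(Y)\le-\log\det Y\qquad\text{for all }Y\in L_+.
\end{equation}
Suppose in addition that the barrier parameter is $\nu$.
For $Y\in L_+$, the function $f(t):=-\log\det(I+t(Y-I))$ satisfies the standard inequality~\cite{NN}
\begin{equation}
    \label{eqSemibounded}
    f'(t)\le\frac{\nu}{1-t}\qquad\text{for }0\le t<1.
\end{equation}
Indeed, \eqref{eqParameter} says that $(f')^2\le\nu f''$.
Hence, if $f'(t)>0$, then $1/f'$ stays positive on $[t,1)$ and decreases there at rate at least $1/\nu$.

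Theorem~\ref{thmMerge} is applied as follows.
Let $\calB$ be finite and let $\eps\ge0$.
Suppose that we are given affine subspaces $L_i\subseteq\Sym^{r_i}$, affine maps $\pi_i$, and sets
$\calB_i\subseteq\calB\cap(L_i)_+$ with
\[
    K_i\subseteq\conv\pi_i(\calB_i)\qquad\text{and}\qquad\pi_i((L_i)_+)\subseteq K_i+\eps(K_i-K_i).
\]
Let $L$ consist of all $W\in\Sym^N$ with $V_i^\top WV_i\in L_i$ for all $i$, and let
$\pi(W):=(\pi_i(V_i^\top WV_i))_{i\in[k]}$.
Since $W\succeq0$ implies $V_i^\top WV_i\succeq0$, the convex set $\pi(L_+)$ lies in $\prod_i\pi_i((L_i)_+)$.
By the theorem, it contains $\prod_i\pi_i(\calB_i)$.
Therefore
\begin{equation}
    \label{eqMerge}
    \sxc_\eps(K_1\times\dotsb\times K_k)\le\sum_{i=1}^k\max_{B\in\calB_i}\beta(B)+o(k),
\end{equation}
where the function $o(k)$ depends only on $\calB$.

Finally, we recall some facts about Gaussian variables, see~\cite{DS,Ledoux}.
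Let $G\in\R^{N\times n}$ have independent centered Gaussian entries of variance $1/N$, and let $a\ge0$.
Then $\|G\|>1+\sqrt{n/N}+a$ with probability at most $e^{-Na^2/2}$.
A function of $G$ that is $1$-Lipschitz in the Frobenius norm exceeds its median by more than $a$ with probability at
most $e^{-Na^2/2}$.
For a chi-squared variable with $n$ degrees of freedom, Chernoff's method gives
\begin{equation}
    \label{eqChi}
    \Pr[\chi_n^2\le an]\le(ea)^{n/2}\qquad\text{and}\qquad\Pr[\chi_n^2\ge a]\le2^{n/2}e^{-a/4}.
\end{equation}

\section{Proof of Theorem~\ref{thmMain}}
\label{secMain}

\claim{clAdditive}{We have $h_\eps(K\times K')=h_\eps(K)+h_\eps(K')$.}

Placing two formulations in a block-diagonal matrix adds their heights, which proves one inequality.
For the other, let $(L,(\pi,\pi'))$ be an $\eps$-formulation of $K\times K'$ whose barrier $F$ has finite height.
Then $(L,\pi)$ is an $\eps$-formulation of $K$ with barrier $F_1(x)=\min_{x'}F(x,x')$.
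Let $x^*$ maximize $F_1$ on $K$.
The height of this formulation is $F_1(x^*)-\min F$.

Now let $L':=\{Y\in L:\pi(Y)=x^*\}$.
This subspace contains a positive definite matrix because $F_1(x^*)$ is finite.
Since $x^*\in K$, the pair $(L',\pi')$ is an $\eps$-formulation of $K'$.
Its barrier is $F(x^*,\cdot)$, so its height is $\max_{x'\in K'}F(x^*,x')-F_1(x^*)$.
The two heights add up to at most the height of $F$ over $K\times K'$.

\claim{clHeight}{We have $h_{2\eps}(K)\le\sxc_\eps(K)\log(3+1/\eps)$.}

Let $(L,\pi)$ be a centered $\eps$-formulation of $K$ of size $r$.
Put $s:=\eps/(1+2\eps)$ and
\[
    \tilde\pi(Y):=\pi(Y)+s\bigl(\pi(Y)-\pi(I)\bigr).
\]
For $Y\in L_+$ we have $\pi(Y)-\pi(I)\in(1+2\eps)(K-K)$, and hence $\tilde\pi(Y)\in K+2\eps(K-K)$.
Given $x\in K$, choose $Y\in L_+$ with $\pi(Y)=x$ and let $\tilde Y:=(Y+sI)/(1+s)$.
Then $\tilde\pi(\tilde Y)=x$ and $-\log\det\tilde Y\le r\log(1+1/s)$.
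Thus, $(L,\tilde\pi)$ is a $2\eps$-formulation of $K$ of height at most $r\log(3+1/\eps)$, as claimed.

\medskip
Claim~\ref{clAdditive} is part~(a).
Together with Claim~\ref{clHeight}, applied to the product, it gives the lower bounds in~(b) and~(c).

\claim{clFinite}{For every $\eta>0$ there are an $\eps$-formulation $(L,\pi)$ of $K$ and a finite set
$\calB\subseteq L_+$ such that $K\subseteq\conv\pi(\calB)$ and $\beta(B)\le h_\eps(K)+\eta$ for all $B\in\calB$.}

Choose a centered $\eps$-formulation of height less than $h_\eps(K)+\eta$.
Its barrier is less than $h_\eps(K)+\eta$ on a neighborhood of $K$, and hence on some polytope containing $K$.
For each vertex of this polytope, put a preimage of largest determinant into $\calB$.
The claim follows from~\eqref{eqBetaHeight}.

\medskip
By~\eqref{eqMerge}, Claim~\ref{clFinite} gives the upper bound in~(b).
For the upper bound in~(c), we may assume by John's theorem that every $K_i$ contains the unit ball and lies in the ball
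of radius $d$, both centered at the origin.
Choose $\gamma>1$ with $\gamma^2(1+\eps/2)\le1+\eps$.
In each dimension, the bodies in this position form a compact set in the Hausdorff metric.
Hence those of dimension at most $d$ can be divided into finitely many classes such that $K\subseteq\gamma K'$ whenever
$K$ and $K'$ are in the same class.

Let $\eta>0$.
In each class, choose a body $K^*$ for which $h_{\eps/2}$ is within $\eta$ of its infimum on the class.
Apply Claim~\ref{clFinite} to $K^*$ and $\eps/2$ to obtain $(L,\pi)$ and $\calB$.
Every $K$ in the class satisfies $K\subseteq\conv\gamma\pi(\calB)$ and
\[
    \gamma\pi(L_+)\subseteq\gamma^2K+\gamma^2\tfrac{\eps}{2}(K-K)\subseteq K+\eps(K-K),
\]
where we used $K\subseteq K-K$.
Moreover, $\beta(B)\le h_{\eps/2}(K)+2\eta$ for all $B\in\calB$.
The union of the sets $\calB$ over all classes is finite and depends only on $d$, $\eps$, and $\eta$.
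So~\eqref{eqMerge} yields the bound $\sum_ih_{\eps/2}(K_i)+3\eta k$ once $k$ is large in terms of $d$, $\eps$,
and~$\eta$. \qed

\section{Proof of Theorem~\ref{thmParameter}}
\label{secParameter}

\claim{clTwoNu}{In a centered formulation with barrier parameter $\nu$, every $Y\in L_+$ satisfies $\beta(Y)\le2\nu$.}

Let $z_1,\dotsc,z_r\ge-1$ be the eigenvalues of $Y-I$.
They sum to zero, so the function $f$ in~\eqref{eqSemibounded} satisfies $f'(t)=\sum_jtz_j^2/(1+tz_j)$.
We use the identity
\[
    \bigl(1-\sqrt{1+z}\bigr)^2=\frac2\pi\int_0^1\frac{z^2}{1+tz}\sqrt{t(1-t)}\,dt\qquad(z\ge-1),
\]
which is a form of the Stieltjes transform of the semicircle law.
Together with~\eqref{eqSemibounded}, it gives
\[
    \beta(Y)=\frac2\pi\int_0^1\frac{f'(t)}{t}\sqrt{t(1-t)}\,dt
    \le\frac{2\nu}\pi\int_0^1\frac{dt}{\sqrt{t(1-t)}}=2\nu.
\]

Given a centered exact formulation of a polytope $P$, we apply~\eqref{eqMerge} to a set containing one preimage of each
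vertex.
By Claim~\ref{clTwoNu}, this proves $\alpha_0(P)\le2\nu_0(P)$.

Next, let $(L,\pi)$ be a centered $\eps$-formulation of $K$, where $\eps>0$ and the origin is an interior point of $K$.
For $\gamma>1$ close to $1$, the set $\gamma\pi(L_+)$ lies in $K+2\eps(K-K)$.
It contains $\gamma K$, and hence a polytope containing $K$.
The same argument, applied to the vertices of this polytope, proves $\alpha_{2\eps}(K)\le2\nu_\eps(K)$.

\claim{clConverse}{For $\eps>0$ we have $\nu_\eps(K)\le8+8h_\eps(K)^2$.}

Let $H>h_\eps(K)$, and let $(L,\pi)$ be a centered $\eps$-formulation of height at most $H$.
By~\eqref{eqBetaHeight}, every point of $K$ has a preimage $Y\in L_+$ with $\beta(Y)\le H$.
The eigenvalues $\lambda_j$ of $Y$ satisfy $\sqrt{\lambda_j}\le1+\sqrt H$, so
\[
    \|Y-I\|_F^2=\sum_j\bigl(1-\sqrt{\lambda_j}\bigr)^2\bigl(1+\sqrt{\lambda_j}\bigr)^2
    \le H\bigl(2+\sqrt H\bigr)^2=:\rho^2.
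\]
Hence we still have an $\eps$-formulation after adding the constraint $\|Y-I\|_F\le\rho$.
We impose it by the additional diagonal block $\left(\begin{smallmatrix}I&y\\y^\top&1\end{smallmatrix}\right)$, where the
vector $y$ lists the entries of $(Y-I)/\rho$.
The determinant of this block is the concave function $1-\|y\|^2$, so the block satisfies~\eqref{eqParameter} with
$\nu=1$.

For the original block, let $Y\in L$ be positive definite with $\|Y-I\|_F\le\rho$, and let $Z\in L-L$.
Since $\tr Z=0$, we have
\[
    |\tr(Y^{-1}Z)|=\bigl|\tr\bigl((I-Y)\,Y^{-1/2}ZY^{-1/2}\bigr)\bigr|\le\rho\,\|Y^{-1/2}ZY^{-1/2}\|_F.
\]
So this block satisfies~\eqref{eqParameter} with $\nu=\rho^2$ on the new feasible set.
By the Cauchy--Schwarz inequality, the new formulation has barrier parameter at most
$1+\rho^2\le(1+\sqrt H)^4\le8+8H^2$, which proves the claim.

\medskip
The last inequality of the theorem follows from Claim~\ref{clConverse}, applied with $2\eps$, and
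Theorem~\ref{thmMain}(b). \qed

\section{Proof of Theorem~\ref{thmMerge}}
\label{secMerge}
We choose the $V_i$ at random.
To allow a union bound over all tuples of targets, we need the failure probability for a single tuple to be at most
$e^{-Mk}$ for an arbitrarily large constant $M$.
We first treat positive definite targets.
An explicit matrix $W$ turns out to be nearly correct on all but a bounded number of blocks.
We repair these blocks and then remove the remaining error by convexity.

Fix an integer $r\ge1$ and numbers $\kappa\ge1$ and $\eta,M>0$.
Let $B_1,\dotsc,B_k\in\Sym^r$ have all their eigenvalues in $[1/\kappa,\kappa]$, and let
\begin{equation}
    \label{eqAdmissible}
    N\ge\sum_{i=1}^k\beta(B_i)+\eta k.
\end{equation}
Let $G=[V_1\dotsb V_k]\in\R^{N\times rk}$ have independent centered Gaussian entries of variance $1/N$.
When looking for $W$, we are free to ignore rows of $G$ and to rescale $G$.
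So we may assume that $N$ is the least integer satisfying~\eqref{eqAdmissible}, and hence $\eta k\le N=O(k)$.
The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r,\kappa,\eta,M$, and $k$ is assumed to be large in terms
of these numbers.
Fix $T=O(1)$ such that $\Pr[\|G\|>T]\le e^{-Mk}$.

For a small $\omega>0$, put $g:=e^{-\mathrm{i}\omega}$ and
\[
    t(\lambda):=\cos\omega-\sqrt{1/\lambda-\sin^2\omega}\qquad\text{for }\lambda\in[1/\kappa,\kappa].
\]
Then $|1-g\,t(\lambda)|^2=1/\lambda$.
As $\omega\to0$, the function $\lambda t(\lambda)^2$ converges uniformly to $(1-\sqrt\lambda)^2$.
We fix $\omega$ so that the two differ by at most $\eta/(2r)$.
Let $D_i:=t(B_i)$, and let $t_1,\dotsc,t_{rk}$ be the eigenvalues of $D_1,\dotsc,D_k$.
For real $t$ we have $\im\bigl(g/(1-gt)\bigr)=\im g/|1-gt|^2$, so
\begin{equation}
    \label{eqTarget}
    \im\bigl(g(I-gD_i)^{-1}\bigr)=-\sin\omega\cdot B_i,
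\end{equation}
where imaginary parts of matrices are taken entrywise.
For non-real $w$, define
\[
    \psi(w):=\frac1w+\frac1N\sum_{j=1}^{rk}\frac{t_j}{1-wt_j}
    \qquad\text{and}\qquad
    q(w):=\frac1N\sum_{j=1}^{rk}\frac{|w|^2t_j^2}{|1-wt_j|^2}.
\]
A direct calculation gives
\begin{equation}
    \label{eqImPsi}
    \im\psi(w)=-\frac{\im w}{|w|^2}\bigl(1-q(w)\bigr).
\end{equation}
By~\eqref{eqAdmissible} and the choice of $\omega$, we have $1-q(g)\ge\eta k/(2N)=\Omega(1)$.
Hence $z:=\psi(g)$ satisfies $|z|=O(1)$ and $\im z=\Omega(1)$.
Now let
\[
    X:=\sum_{i=1}^kV_iD_iV_i^\top,\qquad R:=(zI-X)^{-1},\qquad W:=-\frac{\im R}{\sin\omega}.
\]
Since $X$ is real symmetric and $\im z>0$, the matrix $W$ is positive semidefinite.
Moreover, $\|R\|$ and $\|W\|$ are $O(1)$ for every $G$.
We measure the error of $W$ by
\[
    \Phi(G):=\Bigl(\sum_{i=1}^k\|V_i^\top WV_i-B_i\|_F^2\Bigr)^{1/2}.
\]

\claim{clTypical}{With probability at least $2/3$, we have $\|G\|\le T$ and $\Phi(G)=O(1)$.}

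We follow the resolvent proof of the Marchenko--Pastur equation, see~\cite{SB}.
Let $R_i:=(zI-X+V_iD_iV_i^\top)^{-1}$, which is independent of $V_i$ and has norm $O(1)$.
Put
\[
    u:=\tfrac1N\tr R,\qquad A_i:=V_i^\top R_iV_i,\qquad C_i:=V_i^\top RV_i,\qquad E_i:=A_i-uI.
\]
Given $R_i$, the matrix $A_i$ has mean $\frac1N\tr(R_i)I$, and each of its entries has variance at most
$2\|R_i\|_F^2/N^2=O(1/k)$.
Since $R-R_i$ has rank at most $r$, we have $|\tr R-\tr R_i|=O(1)$.
So the expectation of $\sum_i\|E_i\|_F^2$ is $O(1)$.
By Markov's inequality, with probability at least $2/3$ we have
\[
    \|G\|\le T\qquad\text{and}\qquad\sum_{i=1}^k\|E_i\|_F^2=O(1).
\]
Assume that this event occurs.

Since $\|X\|=O(1)$, we have $-\im u=\Omega(1)$ and $|u|=O(1)$.
Hence $|1-ut|\ge|\im u|/|u|=\Omega(1)$ for all real $t$.
The identity $R=R_i+RV_iD_iV_i^\top R_i$ gives $C_i=A_i+C_iD_iA_i$, that is, $C_i(I-uD_i)=uI+(I+C_iD_i)E_i$.
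As $\|C_i\|=O(1)$, we obtain
\begin{equation}
    \label{eqBlocks}
    \|C_i-u(I-uD_i)^{-1}\|_F=O(\|E_i\|_F).
\end{equation}
Taking traces in $R(zI-X)=I$ yields $zu-\frac1N\sum_i\tr(D_iC_i)=1$.
We substitute~\eqref{eqBlocks}, use $\sum_i\|E_i\|_F=O(\sqrt k)$, and divide by $u$ to get
\[
    \psi(g)=z=\psi(u)+O(k^{-1/2}).
\]
In particular, $\im\psi(u)>0$, and so $q(u)<1$ by~\eqref{eqImPsi}.
On the other hand,
\[
    \psi(g)-\psi(u)=\frac{u-g}{gu}\Bigl(1-\frac1N\sum_{j=1}^{rk}\frac{gu\,t_j^2}{(1-gt_j)(1-ut_j)}\Bigr).
\]
By the Cauchy--Schwarz inequality, the last factor has absolute value at least $1-\sqrt{q(g)q(u)}=\Omega(1)$.
Thus $|u-g|=O(k^{-1/2})$, and~\eqref{eqBlocks} gives $\sum_i\|C_i-g(I-gD_i)^{-1}\|_F^2=O(1)$.
The claim follows by taking imaginary parts and using~\eqref{eqTarget}.

\claim{clConcentration}{With probability at least $1-2e^{-Mk}$, we have $\|G\|\le T$ and $\Phi(G)=O(1)$.}

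On the set $\{G:\|G\|\le T\}$, the matrices $X$, $R$, $W$, and $G^\top WG$ are $O(1)$-Lipschitz functions of $G$ in the
Frobenius norm.
Indeed, all factors have operator norm $O(1)$, and the resolvents of $X$ and $X'$ satisfy $R-R'=R(X-X')R'$.
The matrices $V_i^\top WV_i$ are the diagonal blocks of $G^\top WG$, so $\Phi$ is $O(1)$-Lipschitz on this set as well.
Extend this restriction of $\Phi$ to all matrices with the same Lipschitz constant.
By Claim~\ref{clTypical}, the median of the extension is at most a constant.
Since $N\ge\eta k$, Gaussian concentration shows that the extension exceeds a suitable larger constant with probability
at most $e^{-Mk}$.

\claim{clRepair}{Let $\theta>0$, and let $k$ be large also in terms of $\theta$.
With probability at least $1-4e^{-Mk}$, there is a matrix $W'\succeq0$ with $\|V_i^\top W'V_i-B_i\|\le\theta$ for all
$i$.}

Call an index $i$ \emph{bad} if $\|V_i^\top WV_i-B_i\|>\theta/2$.
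On the event of Claim~\ref{clConcentration}, there are at most $m$ bad indices, where $m$ does not depend on $k$.
Let $c=O(1)$ be an upper bound on $\|W\|$.
Choose $s>0$, then $\tau>0$, and then an integer $\ell$, all independent of $k$, such that
\[
    (2\sqrt e\,s)^\eta\le e^{-M-1},\qquad
    2cT\tau+\kappa\tau^2/s^2\le\theta/2,\qquad
    \ell\eta\tau^2/4\ge M+1.
\]
For $J\subseteq[k]$, let $V_J$ consist of the blocks $V_j$ with $j\in J$, and let $\Pi_J$ be the orthogonal projection
onto its column space.
We exclude two further events.

The first is that $\|G\|\le T$ and $\|V_Jx\|<s$ for some $J$ with $|J|\le m+\ell$ and some unit vector $x$.
In this case, $\|V_Jx'\|\le2s$ for a point $x'$ in a fixed $(s/T)$-net of the unit sphere.
For fixed $J$ and $x'$, this has probability at most $(2\sqrt e\,s)^N\le e^{-(M+1)k}$ by~\eqref{eqChi}.
The number of pairs $(J,x')$ is polynomial in $k$, so the event has probability at most $e^{-Mk}$.

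The second is that there is a chain $J_0\subsetneq\dotsb\subsetneq J_\ell$ with $|J_0|\le m$ such that, for all
$p\in[\ell]$,
\[
    J_p=J_{p-1}\cup\{i_p\}\qquad\text{and}\qquad\|\Pi_{J_{p-1}}V_{i_p}\|_F>\tau.
\]
Given $V_{J_{p-1}}$, the variable $N\|\Pi_{J_{p-1}}V_{i_p}\|_F^2$ is chi-squared with at most $r^2(m+\ell)$ degrees of
freedom.
By~\eqref{eqChi}, the probability for a fixed chain is at most a constant times $e^{-\ell N\tau^2/4}\le e^{-(M+1)k}$.
The number of chains is polynomial in $k$, so this event also has probability at most $e^{-Mk}$.

Suppose that the event of Claim~\ref{clConcentration} occurs and these two events do not.
Start with the set $J$ of bad indices, and add an index $i\notin J$ to $J$ as long as there is one with
$\|\Pi_JV_i\|_F>\tau$.
This process stops after fewer than $\ell$ steps.
If $J$ is empty, take $W':=W$.
Otherwise, let $U:=V_J(V_J^\top V_J)^{-1}$, which has norm at most $1/s$.
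Let $B_J$ be the block-diagonal matrix with blocks $B_j$, $j\in J$, and put
\[
    W':=(I-\Pi_J)W(I-\Pi_J)+UB_JU^\top\succeq0.
\]
Then $V_J^\top W'V_J=B_J$, so the blocks in $J$ are exact.
For $i\notin J$ we have $\|\Pi_JV_i\|\le\tau$ and $U^\top V_i=U^\top\Pi_JV_i$, and hence
\[
    \|V_i^\top(W'-W)V_i\|\le2cT\tau+\kappa\tau^2/s^2\le\theta/2.
\]
Since such an index $i$ is not bad, the claim follows.

\medskip
As noted above, Claim~\ref{clRepair} remains true for every $N$ satisfying~\eqref{eqAdmissible}.

\claim{clExact}{For every $N$ satisfying~\eqref{eqAdmissible}, with probability at least $1-e^{-Mk}$ there is a matrix
$W\succeq0$ with $V_i^\top WV_i=B_i$ for all $i$.}

Equip $(\Sym^r)^k$ with the maximum of the operator norms.
Let $B:=(B_1,\dotsc,B_k)$, and let $\calC$ be the convex set of all tuples $(V_i^\top WV_i)_{i\in[k]}$ with $W\succeq0$.
Choose $\theta>0$, depending only on $r,\kappa,\eta$, such that every tuple $B'$ within distance $3\theta$ of $B$ has all
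its eigenvalues in $[1/(2\kappa),2\kappa]$ and satisfies $\beta(B_i')\le\beta(B_i)+\eta/2$ for all $i$.
The ball of radius $3\theta$ around $B$ contains a $\theta$-net with at most $7^{r^2k}$ points.
Apply Claim~\ref{clRepair} to each of them, with $2\kappa$, $\eta/2$, and $M+r^2\log7+2$ in place of $\kappa$, $\eta$,
and $M$.
It follows that, with probability at least $1-e^{-Mk}$, every point of the ball is within distance $2\theta$ of $\calC$.

This implies $B\in\calC$.
Otherwise, there is a linear functional $\varphi$ of norm one with $\varphi\le\varphi(B)$ on $\calC$.
The point of the ball that maximizes $\varphi$ then has distance at least $3\theta$ from $\calC$, a contradiction.

\medskip
We can now prove the theorem.
Choose $r$ and $\kappa$ such that all matrices in $\calB$ have order at most $r$ and all their non-zero eigenvalues lie in
$[1/\kappa,\kappa]$.
Let
\[
    M:=1+\log|\calB|\qquad\text{and}\qquad
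    N:=\Bigl\lceil\sum_{i=1}^k\max_{B\in\calB_i}\beta(B)+\eta k/2\Bigr\rceil,
\]
so that $N$ obeys the required bound for large $k$.
Let the $V_i\in\R^{N\times r_i}$ have independent standard Gaussian entries.

Fix one tuple $(B_1,\dotsc,B_k)$.
By orthogonal invariance, we may assume that $B_i=B_i^+\oplus0$ with $B_i^+$ positive definite or empty.
We split $V_i=[V_i^+\ V_i^0]$ accordingly.
Let $n$ be the total number of columns of the matrices $V_i^0$.
Each zero eigenvalue contributes exactly one to $\beta$, so
\[
    N-n\ge\sum_{i=1}^k\beta(B_i^+)+\eta k/2.
\]
Condition on all $V_i^0$, and choose $U\in\R^{N\times(N-n)}$ with orthonormal columns and $U^\top V_i^0=0$ for all $i$.
The matrices $U^\top V_i^+$ again have independent standard Gaussian entries.
Extend each of them to $r$ columns by new Gaussian columns, and extend each $B_i^+$ to order $r$ by an identity block,
which does not change $\beta$.
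By Claim~\ref{clExact}, applied with $\eta/2$, with probability at least $1-e^{-Mk}$ there is a matrix $W^+\succeq0$ with
$(U^\top V_i^+)^\top W^+(U^\top V_i^+)=B_i^+$ for all $i$.
Then $W:=UW^+U^\top$ satisfies $V_i^\top WV_i=B_i$ for all $i$.

There are at most $|\calB|^k<e^{Mk}$ tuples, so some choice of $V_1,\dotsc,V_k$ works for all of them. \qed

\section{Proof of Corollary~\ref{corExamples}}
\label{secExamples}
For~(a), let $r:=\sxc_0(P')$.
After scaling a centered formulation of $P'$ of size $r$, all matrices in its subspace $L$ have trace one.
Let $L'\subseteq\Sym^{r+1}$ be the affine hull of $L\oplus0$ and $0\oplus1$.
Then $L'_+$ is the convex hull of $L_+\oplus0$ and $0\oplus1$, so mapping $0\oplus1$ to the apex gives a formulation
of~$P$.
Every $Y\in L'_+$ has $\tr Y^{1/2}\ge\tr Y=1$, and hence $\beta(Y)=(r+1)-2\tr Y^{1/2}+1\le r$.
By~\eqref{eqMerge}, we get $\alpha_0(P)\le r$.

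For the reverse inequality, recall that $\sxc_0$ of a polytope equals the positive semidefinite rank of its slack
matrix~\cite{GPT}.
This rank does not increase when passing to submatrices, and it is additive on block-diagonal
matrices~\cite[Sec.~2]{FGPRT}.
In the slack matrix of $P^k$, keep the rows that come from facets of $P$ through the apex.
Keep the columns of those vertices in which exactly one factor is not the apex.
The result is block-diagonal, and its $k$ blocks are slack matrices of $P'$.
Thus $\sxc_0(P^k)\ge kr$.

For~(b), recall that a sparse paving matroid of rank $\rho$ on $[d]$ is given by a family $\calC$ of $\rho$-subsets, any
two of which have a symmetric difference of size at least four.
Its bases are all other $\rho$-subsets.
By Edmonds' description~\cite{Edmonds}, its base polytope is
\[
    P=\Bigl\{x\in[0,1]^d:\ \sum_{j\in[d]}x_j=\rho,\quad\sum_{j\in C}x_j\le\rho-1\ \text{ for all }C\in\calC\Bigr\}.
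\]
Let $b\in\{0,1\}^d$, and let $v$ be a binary word of length $j\in[d]$.
Put $f_v(b):=1$ if $v$ differs from $(b_1,\dotsc,b_j)$ in at least three positions, and $f_v(b):=0$ otherwise.
Put $e_v(b):=1$ if the third such position exists and equals $j$, and $e_v(b):=0$ otherwise.
For $l\in[d]$ and $c\in\{0,1\}$, define
\[
    y_{v,l,c}(b):=f_v(b)+e_v(b)\bigl(j-1+d^2\cdot\mathbf{1}[\,l>j\text{ and }b_l\ne c\,]\bigr)\ge0.
\]

\claim{clIdentity}{If $a$ is the incidence vector of a set $C\in\calC$ and $b$ is a vertex of $P$, then}
\[
    \sum_{j=1}^d\sum_{l=1}^dy_{(a_1,\dotsc,a_j),\,l,\,a_l}(b)=2d^2\Bigl(\rho-1-\sum_{j\in C}b_j\Bigr).
\]

Let $\delta\ge2$ be the Hamming distance of $a$ and $b$.
The right-hand side equals $d^2(\delta-2)$.
If $\delta=2$, all terms on the left vanish.
Otherwise, let $p$ be the third position in which $a$ and $b$ differ.
Then the left-hand side equals $d(d-p+1)+d(p-1)+d^2(\delta-3)=d^2(\delta-2)$, as claimed.

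\medskip
For a vertex $b$ of $P$, let $Y_b$ be the diagonal matrix that lists all numbers $b_j$, $1-b_j$, and $y_{v,l,c}(b)$.
Let $L$ be the affine hull of these matrices, and let $\pi$ read off the first $d$ diagonal entries.
Every affine relation among the entries of the $Y_b$ holds on all of $L$.
So Claim~\ref{clIdentity} implies $\pi(L_+)=P$.

We have $y_{v,l,c}(b)=1$ unless $v$, without its last letter, is within distance two of the corresponding prefix of $b$.
There are $2\bigl(d+\binom d2+\binom d3\bigr)\le2d^3$ such words $v$.
Each occurs in $2d$ entries, and each of these entries contributes at most $2d^2$ to $\beta$.
Hence $\beta(Y_b)\le8d^6+d\le9d^6$.
As there are finitely many matroids on $[d]$, part~(b) follows from~\eqref{eqMerge}. \qed

\medskip
We close with the lower bound for a single factor that was quoted in the introduction.
Following Graham and Sloane~\cite{GS}, group the $\lfloor d/2\rfloor$-subsets of $[d]$ by the sum of their elements modulo
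$d$.
Some group has at least $\binom{d}{\lfloor d/2\rfloor}/d$ members, and each of its subfamilies can serve as $\calC$.
By~\cite[Thm.~1 and the proof of Cor.~8]{AKW}, for $d\ge3$ every family of $n\ge2$ distinct $0/1$-polytopes of positive
dimension in $\R^d$ contains one with $\sxc_0\ge(\log_2n/(32d^2))^{1/4}$.
For the present family, this bound is $2^{d/4-o(d)}$.

\end{document}
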